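# Shift-invariance of multidimensional distributions: from one scale to all scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density over $\mathbb R^d$ is *shift-invariant*, in the sense of De, Long and Servedio, if for every $\kappa$, all shifts of length at most $\kappa$ change it by at most $c\kappa$ in $L_1$. We ask what follows if this is known for only one value of $\kappa$. We show that, in every dimension, such a density is within $O(c\kappa/\eta)$ of a density that is shift-invariant at all scales with constant $(1+\eta)\sqrt{\pi/2}\,c$. The factor $\sqrt{\pi/2}$ is the constant of the little Grothendieck inequality. It is optimal, and it remains optimal until the permitted error reaches order $\sqrt d\,c\kappa$. When shifts are measured in an arbitrary norm, the best factor is the Grothendieck constant of that norm, up to a logarithm.

The same method shows that every shift-invariant density is $\epsilon$-close to one with Fisher information $O(c^2/\epsilon)$ in all directions, again with no dependence on $d$. It also gives a polynomial-time noise-tolerant tester for shift-invariance with approximation factor $(1+\eta)\sqrt{\pi/2}$. Achieving any factor below $\sqrt{\pi/2}$ is NP-hard.

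## 1 Introduction

Nonparametric density estimation needs a regularity assumption on the target, and the customary assumptions bound its derivatives. De, Long and Servedio [DLS19] proposed bounding the effect of translations instead, which allows the target to have jumps. For a density $f$ over $\mathbb R^d$, write
$$
D_f(h)=\int_{\mathbb R^d}|f(x+h)-f(x)|\,dx,\qquad
\mathrm{SI}(f,\kappa)=\frac1\kappa\sup_{|h|\le\kappa}D_f(h),\qquad
\mathrm{SI}(f)=\sup_{\kappa>0}\mathrm{SI}(f,\kappa),
$$
where $|\cdot|$ is the Euclidean norm. Their class $\mathcal C_{\mathrm{SI}}(c,d)$ consists of the densities with $\mathrm{SI}(f)\le c$. The definition concerns the *worst* direction of shift, and the standard Gaussian satisfies it with $c=1$ in every dimension.

**One scale versus all scales.** Membership in $\mathcal C_{\mathrm{SI}}(c,d)$ is a condition at every scale, yet the basic learning algorithm of [DLS19, Section 3] uses only a single scale. The single-scale condition is also the one that survives noise. Changing $f$ by $c\kappa$ in $L_1$ can make $\mathrm{SI}(f)$ infinite, but it raises $\mathrm{SI}(f,\kappa)$ by at most $2c$. We ask whether noise is the only difference between the two conditions:

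> If $\mathrm{SI}(f,\kappa)\le c$ for one value of $\kappa$, is $f$ a slightly corrupted member of $\mathcal C_{\mathrm{SI}}(c,d)$? If not, by what factor must $c$ be enlarged?

**Measuring the loss.** For $A\ge1$, let $\Gamma_d(A)$ be the infimum of the numbers $\Gamma$ with the following property. For all $c,\kappa>0$ and every density $f$ over $\mathbb R^d$ with $\mathrm{SI}(f,\kappa)\le c$, there is a density $q$ with
$$
\|f-q\|_1\le A\,c\kappa\qquad\text{and}\qquad \mathrm{SI}(q)\le\Gamma c .
$$
Ordinary mollification gives $\Gamma_d(2)=O(\sqrt d)$. For constant $A$, no fixed smoothing distribution does better (Proposition 18).

### 1.1 Results

Our main result determines the loss in high dimension.

**Theorem 1.** *For every $d\ge1$:*

1. *If $A>\pi$, then $\Gamma_d(A)\le\sqrt{\pi/2}\cdot\dfrac{A}{A-\pi}$.*
2. *If $1\le A\le\sqrt d$, then $\Gamma_d(A)\ge\sqrt{\pi/2}-O\big((A/\sqrt d)^{1/4}\big)$.*
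3. *If $A\ge2\sqrt d$, then $1\le\Gamma_d(A)\le1+3\sqrt d/A$.*

Here and below, implied constants are absolute unless we say otherwise. Thus $\Gamma_d(A)$ tends to $\sqrt{\pi/2}=1.253\ldots$ throughout the range $1\ll A\ll\sqrt d$, and it tends to $1$ when $A\gg\sqrt d$.

**Removing the jumps.** For a positive function $q\in W^{1,1}(\mathbb R^d)$, the Fisher information in direction $v$ is $\mathcal I(q,v)=\int(v\cdot\nabla q)^2/q$. If $q$ is a density, Cauchy–Schwarz gives $D_q(v)\le\mathcal I(q,v)^{1/2}$, so this Sobolev-type quantity controls shift-invariance. The converse fails for densities with jumps. We show that it holds after a small perturbation, in all directions at once.

**Theorem 2.** *If $\mathrm{SI}(f,\kappa)\le c$, then there is a density $q$ with $\|f-q\|_1\le8c\kappa$ and $\mathcal I(q,v)\le8c/\kappa$ for all unit vectors $v$. In particular, every $f\in\mathcal C_{\mathrm{SI}}(c,d)$ is within $\epsilon$ of a density $q$ with*
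$$
\mathcal I(q,v)\le 64c^2/\epsilon\qquad\text{for all unit vectors } v .
$$
*The order $c^2/\epsilon$ is optimal, already for $d=1$.*

**Other norms.** Let $K\subset\mathbb R^d$ be an origin-symmetric convex body. Define $\mathrm{SI}_K(f,\kappa)$, $\mathrm{SI}_K(f)$ and $\Gamma_K(A)$ as above, with $h\in\kappa K$ in place of $|h|\le\kappa$. Let $\mathcal S_K=\operatorname{conv}\{vv^T:v\in K\}$, and write $|\xi|_\Sigma=(\xi^T\Sigma\xi)^{1/2}$. The *Grothendieck constant* $G(K)$ is the least $G$ such that
$$
\sum_j|\xi_j|_\Sigma\le G\,\max_{v\in K}\sum_j|\xi_j\cdot v| \tag{1}
$$
for all $\Sigma\in\mathcal S_K$ and all finite families of vectors $\xi_j\in\mathbb R^d$. It is finite and at least $1$. Its supremum over Euclidean balls is $\sqrt{\pi/2}$, and its boundedness over cubes follows from Grothendieck's inequality (see [Pis12]).

**Theorem 3.** *For every $K$ and every $A\ge100$,*
$$
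\Omega\big(G(K)/A\big)\le\Gamma_K(A)\le O\big(G(K)\log(2G(K))\big).
$$
*If $K$ is the unit ball of $\ell_p^d$ with $1\le p\le\infty$, then $\Gamma_K(100)=\Theta\big(d^{\max\{0,\,1/p-1/2\}}\big)$.*

So, for a family of norms, one scale controls all scales with bounded loss exactly when the norms satisfy Grothendieck's inequality with a common constant. We do not know whether the logarithm is needed.

**Application: Testing shift-invariance.** Learning a shift-invariant density requires a number of samples exponential in $d$ [DLS19]. We show that the assumption itself can be checked in polynomial time, given draws from $f$ and the ability to evaluate $f$ up to an unknown normalizing constant. Arithmetic on real numbers has unit cost, and $\operatorname{dist}$ denotes $L_1$ distance.

**Theorem 4.**

1. *There is an algorithm which, given $c>0$ and $\epsilon,\eta\in(0,1]$, uses $O(d^4/(\eta\epsilon)^2)$ draws and evaluations and runs in time $\mathrm{poly}(d,1/\epsilon,1/\eta)$. With probability at least $2/3$, it accepts if $\operatorname{dist}(f,\mathcal C_{\mathrm{SI}}(c,d))\le\epsilon$ and rejects if*
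$$
\operatorname{dist}\Big(f,\ \mathcal C_{\mathrm{SI}}\big((1+\eta)\sqrt{\pi/2}\,c,\ d\big)\Big)>51\epsilon/\eta .
$$
2. *Fix $1\le\Gamma<\sqrt{\pi/2}$. For a density $f$ given by an explicit formula, it is NP-hard under Turing reductions to distinguish $f\in\mathcal C_{\mathrm{SI}}(c,d)$ from $\operatorname{dist}(f,\mathcal C_{\mathrm{SI}}(\Gamma c,d))\ge\epsilon$, for some $\epsilon=\Omega_\Gamma(1/d)$.*

### 1.2 Our approach

A random shift of length $\kappa$ moves only about $\kappa/\sqrt d$ in a typical fixed direction. This is why mollification loses a factor of $\sqrt d$.

We begin in Section 3 with an easier task. A distribution over directions is announced in advance, and $q$ only has to be shift-invariant on average over that distribution. We smooth each level set of $f$ with the Gaussian that has the same second moments, and then sharpen it again, following Neeman's analysis of surface area testing [Nee14]. The dimension does not enter this step.

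In Section 4 we treat all directions at once. Shift-invariance and Fisher information are convex in $q$, so a minimax argument applies. It bounds both in terms of one quantity: the largest expected change in $f$ under a Gaussian shift of a given total variance.

For a general body $K$, the relevant Gaussian shifts may lie far outside $\kappa K$. In Section 5 we use (1) to round them to shifts inside $\kappa K$. In Section 6 we use the fact that the expected change is a concave function of the covariance, so that maximizing it is a convex program. This yields the tester.

**The lower bounds.** A sum $\sum_j\pm h_j$ with random signs has expected absolute value $|h|$ when $h$ lies on a coordinate axis, but only about $\sqrt{2/\pi}\,|h|$ when $h$ is spread out. In Section 7 we build a density from $d$ rapidly oscillating zigzags, one per coordinate. Its derivatives along the axes see the larger value. A shift at scale $\kappa$ sees at most the smaller one, because no single zigzag has enough amplitude to contribute much. An integration by parts shows that the large derivatives persist in every nearby density.

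### 1.3 Related work

Approximating a function by a smoother one, with error controlled by a modulus of continuity, is the classical comparison between moduli and $K$-functionals [JS77]. The constants there depend on the dimension.

The closest earlier results are those of Kothari, Nayyeri, O'Donnell and Wu [KNOW14] and Neeman [Nee14]. They show that a set with small noise sensitivity is close to a set with small surface area, and they derive testers from this. Surface area is an average over directions, and for it Neeman obtains a factor $1+\eta$. Theorems 1 and 4 show that the worst direction behaves differently, both structurally and computationally. Part 1 of Lemma 9 is Neeman's argument applied to every level set.

Guo, Fang and Lu [GFL26] use convex separation to obtain one density with small variation in all directions, in their proof of the Komlós conjecture. Our minimax step is of the same kind. Minimizing Fisher information over a neighborhood of a distribution goes back to Huber [Hub64].

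Ball's problem on extending Lipschitz maps from subsets of Hilbert space into $L_1$ was recently solved [Nao26, OAI26]. Extending $h\mapsto f(\cdot+h)$ from a net and averaging over translations offers another route to *some* dimension-free bound in the Euclidean case. Kirszbraun's theorem offers a similar route to Theorem 2 with a worse dependence on $\epsilon$. What we add in the Euclidean case is the exact constant, the range of $A$ on which it holds, and the optimal order in Theorem 2. Our proofs use no extension theorem. Such a theorem is not available for the cube, since Lipschitz maps from subsets of $\ell_\infty$ into $L_1$ do not extend with bounded loss [MM16].

The gap between coordinate vectors and spread vectors is the dictatorship test of Briët, Regev and Saket [BRS17], whose hardness theorem we also use. Sections 5 and 7.4 borrow ideas from Maurey's theory of factorization and extrapolation [Mau74]. Part 3 of Theorem 1 is a standard smoothing argument in the spirit of Begun [Beg99].

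## 2 Preliminaries

We write $Y$ for a standard Gaussian vector and $\gamma_L$ for the density of $N(0,L^2I)$. The one-dimensional standard Gaussian density and distribution function are $\varphi$ and $\Phi$. When the subscript $K$ is omitted, $K$ is the Euclidean unit ball.

### 2.1 Shift-invariance

We use the notation $D_f$ for any integrable $f$. The following properties are standard.

**Fact 5.** *The function $D_f$ is continuous, even and subadditive, and $|D_f-D_q|\le2\|f-q\|_1$. If $q\in W^{1,1}$, then $D_q(h)\le\int|h\cdot\nabla q|$. Finally, $\int|h\cdot\nabla\gamma_L|\le|h|/L$ and $\mathcal I(\gamma_L,h)=|h|^2/L^2$.*

By subadditivity, $\mathrm{SI}(f,\kappa)\le c$ implies
$$
D_f(h)\le c\kappa\lceil|h|/\kappa\rceil<c(|h|+\kappa)\qquad\text{for all }h. \tag{2}
$$

### 2.2 Gaussian shifts and a Fourier formula

The set $\mathcal S_K$ is compact and convex, and it contains a positive definite matrix. It consists of the matrices $\mathbf E[vv^T]$ for random vectors $v\in K$, and $v$ can always be chosen to take finitely many values.

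**Definition 6.** For $\Sigma\succeq0$ and $t>0$, let
$$
\mathrm{NS}_f(\Sigma)=\mathbf E\,D_f(\Sigma^{1/2}Y),\qquad
\Lambda_K(f,t)=\max_{\Sigma\in\mathcal S_K}\mathrm{NS}_f(t^2\Sigma).
$$

The maximum is attained because $\mathrm{NS}_f$ is continuous. For $s>0$ let $E_s=\{f>s\}$, a set of finite measure. Then
$$
f=\int_0^\infty 1_{E_s}\,ds,\qquad
D_f(h)=\int_0^\infty\!\!\int|1_{E_s}(x+h)-1_{E_s}(x)|\,dx\,ds. \tag{3}
$$

**Claim 7.** *For each density $f$ there is a function $W\ge0$ such that*
$$
D_f(h)=\int\big(1-\cos(\xi\cdot h)\big)W(\xi)\,d\xi,\qquad
\mathrm{NS}_f(\Sigma)=\int\big(1-e^{-\xi^T\Sigma\xi/2}\big)W(\xi)\,d\xi .
$$
*In particular, $\mathrm{NS}_f$ is concave.*

*Proof.* The last integrand in (3) equals its own square. Plancherel's theorem therefore gives the first formula, with $W=2(2\pi)^{-d}\int_0^\infty|\widehat{1_{E_s}}|^2\,ds$. Taking expectations gives the second. ∎

### 2.3 A useful minimax lemma

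**Lemma 8.** *Let $X$ be a compact metric space and $\mathcal Q$ a convex set. Let $N:\mathcal Q\times X\to\mathbb R$ be convex in its first argument and continuous in its second. Suppose that for every probability measure $\nu$ on $X$, some $q\in\mathcal Q$ satisfies $\int N(q,v)\,d\nu(v)<M$. Then some $q\in\mathcal Q$ satisfies $\max_vN(q,v)<M$.*

*Proof.* Suppose not. In $C(X)$, the convex set $\mathcal A=\{\psi:\psi\ge N(q,\cdot)\text{ for some }q\}$ is then disjoint from the open convex set $\mathcal O=\{\psi:\max\psi<M\}$. By the Hahn–Banach theorem, there is a nonzero signed measure $\nu$ with
$$
\sup_{\psi\in\mathcal O}\int\psi\,d\nu\le\inf_{\psi\in\mathcal A}\int\psi\,d\nu .
$$
The supremum is finite, so $\nu$ is nonnegative. Once $\nu$ is normalized to have mass one, the supremum equals $M$. Hence $\int N(q,v)\,d\nu\ge M$ for all $q$, a contradiction. ∎

## 3 A restricted problem: shift-invariance on average over directions

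If $v$ is a random vector with $\mathbf E[vv^T]=\Sigma$, then $\mathbf E|v\cdot\nabla q|\le|\nabla q|_\Sigma$ and $\mathbf E(v\cdot\nabla q)^2=|\nabla q|_\Sigma^2$. The following lemma therefore solves the averaged problem.

**Lemma 9.** *Let $f$ be a density, let $\Sigma\succ0$, and put $\lambda=\mathrm{NS}_f(\Sigma)$. There are positive functions $q_1,q_2\in W^{1,1}$ such that:*

1. $\|f-q_1\|_1\le\frac\pi2\lambda$ *and* $\int|\nabla q_1|_\Sigma\le\sqrt{\pi/2}\,\lambda$;
2. $\|f-q_2\|_1\le2\lambda$ *and* $\int|\nabla q_2|_\Sigma^2/q_2\le4\lambda$.

*Proof.* Let $u_s(x)=\Pr[x+\Sigma^{1/2}Y\in E_s]$. This function is smooth. It vanishes identically if $E_s$ is null, and otherwise takes values in $(0,1)$. Since $1_{E_s}(x)$ is $0$ or $1$,
$$
|u_s(x)-1_{E_s}(x)|=\mathbf E\,|1_{E_s}(x+\Sigma^{1/2}Y)-1_{E_s}(x)| .
$$
So (3) gives
$$
\int_0^\infty\!\!\int\min\{u_s,1-u_s\}\,dx\,ds\le\int_0^\infty\!\!\int|u_s-1_{E_s}|\,dx\,ds=\lambda. \tag{4}
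$$

*Gradient bounds.* For a unit vector $e$, differentiating the Gaussian density gives
$$
(\Sigma^{1/2}e)\cdot\nabla u_s(x)=\mathbf E\big[1_{E_s}(x+\Sigma^{1/2}Y)\,(e\cdot Y)\big].
$$
Among events of probability $u_s(x)$, the integral of $e\cdot Y$ is largest over a halfspace. There it equals $U(u_s(x))$, where $U=\varphi\circ\Phi^{-1}$. The right side is also a covariance, so Cauchy–Schwarz applies to it. Maximizing over $e$, we obtain
$$
|\nabla u_s|_\Sigma\le U(u_s),\qquad|\nabla u_s|_\Sigma^2\le u_s(1-u_s). \tag{5}
$$
The first of these bounds is due to Bakry and Ledoux [BL96].

*The function $q_1$.* Define
$$
\Psi(u)=\sqrt{\frac\pi2}\int_0^u\frac{\min\{r,1-r\}}{U(r)}\,dr,\qquad q_1=\int_0^\infty\Psi(u_s)\,ds .
$$
Substituting $r=\Phi(z)$ shows that $\Psi(1)=\sqrt{\pi/2}\int_{\mathbb R}\Phi(-|z|)\,dz=1$. The Mills ratio bound $\Phi(-|z|)/\varphi(z)\le\sqrt{\pi/2}$ shows that $0\le\Psi'\le\pi/2$. Hence
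$$
|\Psi(u_s)-1_{E_s}|\le\tfrac\pi2|u_s-1_{E_s}|,\qquad
|\nabla\Psi(u_s)|_\Sigma\le\sqrt{\pi/2}\,\min\{u_s,1-u_s\},
$$
where the second inequality uses (5). By (4), both right sides are integrable in $(x,s)$. Fubini's theorem then shows that $q_1\in W^{1,1}$ with $\nabla q_1=\int\nabla\Psi(u_s)\,ds$. Integrating the two inequalities proves part 1.

*The function $q_2$.* Let $q_2=\int_0^\infty u_s^2\,ds$. Since $|u_s^2-1_{E_s}|\le2|u_s-1_{E_s}|$, we have $\|f-q_2\|_1\le2\lambda$. By (4) and (5), $\iint|\nabla u_s|_\Sigma^2\le\lambda$. Also $\iint u_s^2\le\iint u_s=1$. So $u_s\nabla u_s$ is integrable in $(x,s)$, and $q_2\in W^{1,1}$ with $\nabla q_2=2\int u_s\nabla u_s\,ds$. By Cauchy–Schwarz,
$$
|\nabla q_2|_\Sigma^2\le4q_2\int_0^\infty|\nabla u_s|_\Sigma^2\,ds .
$$
Dividing by $q_2$ and integrating proves part 2. ∎

## 4 Shift-invariance in every direction

We first prove a statement for an arbitrary body $K$, from which all our dimension-free upper bounds follow. We then specialize to the Euclidean ball.

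### 4.1 From averages to the worst direction

**Proposition 10.** *Let $f$ be a density with $\Lambda_K(f,t)<\lambda$. There are densities $q_1,q_2$ such that:*

1. $\|f-q_1\|_1\le\pi\lambda$ *and* $\mathrm{SI}_K(q_1)\le\sqrt{\pi/2}\,\lambda/t$;
2. $\|f-q_2\|_1\le4\lambda$ *and* $\mathcal I(q_2,v)\le4\lambda/t^2$ *for all* $v\in K$.

*Proof.* For part 1, let $\mathcal Q$ be the set of positive $q\in W^{1,1}$ with $\|f-q\|_1\le\pi\lambda/2$. Put $N(q,v)=\int|v\cdot\nabla q|$ and $M=\sqrt{\pi/2}\,\lambda/t$.

Let $\nu$ be a probability measure on $K$, and set $\Sigma=\int vv^T d\nu$. Fix a positive definite $\Sigma_0\in\mathcal S_K$, and apply Lemma 9 to the matrix $t^2((1-\zeta)\Sigma+\zeta\Sigma_0)$. For small $\zeta>0$, this gives $q\in\mathcal Q$ with
$$
\int N(q,v)\,d\nu(v)\le\int|\nabla q|_\Sigma\le\frac{\sqrt{\pi/2}\,\Lambda_K(f,t)}{t\sqrt{1-\zeta}}<M .
$$
By Lemma 8, a single $q\in\mathcal Q$ satisfies $\max_{v\in K}N(q,v)<M$.

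It remains to normalize. The mass $m=\int q$ satisfies $|m-1|\le\|f-q\|_1$. If $m\ge1$, take $q_1=q/m$. If $m<1$, take $q_1=q+(1-m)\gamma_L$. The functional $N(\cdot,v)$ is homogeneous and subadditive, so by Fact 5 we still have $\max_{v\in K}N(q_1,v)<M$ for large $L$. In both cases $\|q-q_1\|_1=|m-1|$, so the error at most doubles. Fact 5 now gives $\mathrm{SI}_K(q_1)\le M$.

For part 2, let $\mathcal Q$ be the set of positive $q\in W^{1,1}$ with $\int|\nabla q|^2/q<\infty$ and $\|f-q\|_1\le2\lambda$. Put $N=\mathcal I$ and $M=4\lambda/t^2$. The function $(a,b)\mapsto a^2/b$ is convex and homogeneous on $b>0$. So $\mathcal Q$ is convex, and $N(\cdot,v)$ is convex, homogeneous and subadditive. For each $\nu$, part 2 of Lemma 9 gives $q\in\mathcal Q$ with
$$
\int N(q,v)\,d\nu(v)=\int\frac{|\nabla q|_\Sigma^2}{q}\le\frac{4\Lambda_K(f,t)}{t^2(1-\zeta)}<M .
$$
We apply Lemma 8 and normalize as before. ∎

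### 4.2 Proof of Theorem 1, part 1

Suppose $\mathrm{SI}(f,\kappa)\le c$. For the Euclidean ball, $\mathcal S=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}$, and so $\mathbf E|\Sigma^{1/2}Y|\le1$ for $\Sigma\in\mathcal S$. By (2),
$$
\Lambda(f,t)<c(t+\kappa). \tag{6}
$$
Apply part 1 of Proposition 10 with $t=(A/\pi-1)\kappa$ and $\lambda=Ac\kappa/\pi$. The error is at most $Ac\kappa$, and $\mathrm{SI}(q_1)\le\sqrt{\pi/2}\,cA/(A-\pi)$. ∎

### 4.3 Proof of Theorem 2

By (6), we may apply part 2 of Proposition 10 with $t=\kappa$ and $\lambda=2c\kappa$. This gives the first assertion. The second is the case $\kappa=\epsilon/(8c)$.

For optimality, let $f$ be uniform on $[0,2/c]$, so that $\mathrm{SI}(f)=c$. Suppose $\|f-q\|_1\le\epsilon\le2/5$, and put $h=5\epsilon/c$. Then $q$ gives mass at most $\epsilon/2$ to $[-h,0]$ and mass at least $2\epsilon$ to $[0,h]$. Therefore
$$
\frac h2\,\mathcal I(q,1)^{1/2}\ge\big\|\sqrt{q(\cdot+h)}-\sqrt q\big\|_2\ge\sqrt{2\epsilon}-\sqrt{\epsilon/2},
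$$
and so $\mathcal I(q,1)\ge2c^2/(25\epsilon)$. ∎

### 4.4 Proof of Theorem 1, part 3

Suppose $\mathrm{SI}(f,\kappa)\le c$. Let $\sigma=A\kappa/(2\sqrt d)\ge\kappa$ and $q=f*\gamma_\sigma$. By (2), $\|f-q\|_1\le c(\sigma\sqrt d+\kappa)\le Ac\kappa$.

Fix a unit vector $v$, and write $Y=Zv+Y'$ with $Y'\perp v$. Since $Z^2-1$ has mean zero and is independent of $Y'$,
$$
\partial_v^2q(x)=\sigma^{-2}\,\mathbf E\big[\big(f(x+\sigma Y)-f(x+\sigma Y')\big)(Z^2-1)\big]
$$
for almost every $x$. By (2) and Cauchy–Schwarz, $\|\partial_v^2q\|_1\le\sqrt2\,c(\sigma+\kappa)/\sigma^2\le2\sqrt2\,c/\sigma$. Taylor's formula and the inequality $D_q\le D_f$ now give
$$
\|\partial_vq\|_1\le\frac{D_q(\kappa v)}\kappa+\frac\kappa2\|\partial_v^2q\|_1\le c\Big(1+\frac{\sqrt2\,\kappa}\sigma\Big)\le c\Big(1+\frac{3\sqrt d}A\Big).
$$

For the lower bound, take $f=\gamma_1$ and $c=\mathrm{SI}(f)$. If $\Gamma>\Gamma_d(A)$, Fact 5 gives $D_f(h)\le\Gamma c|h|+2Ac\kappa$ for all $h$ and $\kappa$. Letting $\kappa\to0$ shows that $\Gamma\ge1$. ∎

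## 5 Shift-invariance with respect to a general norm

In this section we prove the upper bounds of Theorem 3. Write $G=G(K)$. We want to replace a Gaussian with covariance in $\mathcal S_K$ by a random point of $K$ that is nearly as large in every linear direction. We do this first in expectation, and then with constant probability.

**Lemma 11.** *For every $\Sigma\in\mathcal S_K$ there is a random vector $y\in K$ such that, for all $\xi$,*
$$
2G^2\,\big(\mathbf E|\xi\cdot y|\big)^2\ge|\xi|_\Sigma^2+\mathbf E(\xi\cdot y)^2 .
$$

*Proof.* For $\Sigma'\in\mathcal S_K$, let $P(\Sigma')$ be the set of probability measures $\mu$ on $K$ that satisfy $G\int|\xi\cdot y|\,d\mu(y)\ge|\xi|_{\Sigma'}$ for all $\xi$.

We first show that $P(\Sigma')$ is nonempty. For $\xi$ on the unit sphere, let $N(\mu,\xi)=|\xi|_{\Sigma'}-G\int|\xi\cdot y|\,d\mu(y)$. Inequality (1) extends from sums to integrals by approximation. So for every probability measure $\nu$ on the sphere, some point mass $\mu$ has $\int N(\mu,\xi)\,d\nu\le0$. By Lemma 8, for every $M>0$ some $\mu$ has $\max_\xi N(\mu,\xi)<M$. A weak limit point as $M\to0$ lies in $P(\Sigma')$.

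Now consider the set-valued map
$$
\Sigma'\mapsto\Big\{\tfrac12\Sigma+\tfrac12\textstyle\int yy^T d\mu:\ \mu\in P(\Sigma')\Big\}
$$
from $\mathcal S_K$ to itself. Its values are nonempty and convex. Its graph is closed, by weak compactness of the probability measures on $K$. Kakutani's theorem gives a fixed point, and the corresponding $\mu$ is the required law. ∎

**Lemma 12.** *There is $R=O(G\log(2G))$ with the following property. For every $\Sigma\in\mathcal S_K$ there is a random vector $z\in K$ such that $\Pr\big[|\xi\cdot z|\ge|\xi|_\Sigma/R\big]\ge1/4$ for all $\xi$.*

*Proof.* Let $n=\lceil32G^2\rceil$. Take independent copies $y_1,\dots,y_n$ of the vector in Lemma 11, and independent standard Cauchy variables $b_1,\dots,b_n$. Put $B=16n(1+\ln(16n))$. Define $z=B^{-1}\sum_ib_iy_i$ if $\sum_i|b_i|\le B$, and $z=0$ otherwise. Then $z\in K$.

Since $\Pr[|b_i|>r]\le1/r$, we have $\Pr[\max_i|b_i|>16n]\le1/16$ and $\mathbf E\min\{|b_i|,16n\}\le1+\ln(16n)$. By Markov's inequality, $\sum_i|b_i|\le B$ with probability at least $7/8$.

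Fix $\xi$ with $|\xi|_\Sigma>0$, and let $m=\mathbf E|\xi\cdot y_1|$. Lemma 11 gives $\mathbf E(\xi\cdot y_1)^2\le2G^2m^2$. By Chebyshev's inequality, $S=\sum_i|\xi\cdot y_i|$ is at least $nm/2$ with probability at least $3/4$. Given the $y_i$, the sum $\sum_ib_i(\xi\cdot y_i)$ is distributed as $S$ times a standard Cauchy variable, so its absolute value is at least $S$ with probability at least $1/2$. Hence, with probability at least $3/8-1/8$,
$$
|\xi\cdot z|\ge\frac{nm}{2B}\ge\frac{|\xi|_\Sigma}{32\sqrt2\,G\,(1+\ln(16n))},
$$
where the last step uses Lemma 11 again. ∎

*Proof of the upper bound in Theorem 3.* Suppose $\mathrm{SI}_K(f,\kappa)\le c$, and let $W$ be as in Claim 7. For $h\in\kappa K$, average the inequality $D_f(rh)\le c\kappa$ over $r\in[0,1]$. Since $1-(\sin a)/a\ge\frac17\min\{1,a^2\}$, this gives
$$
\int\min\{1,(\xi\cdot h)^2\}\,W(\xi)\,d\xi\le7c\kappa .
$$
Put $t=\kappa/R$. For $\Sigma\in\mathcal S_K$ and $z$ as in Lemma 12,
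$$
\mathrm{NS}_f(t^2\Sigma)\le\int\min\{1,t^2|\xi|_\Sigma^2\}\,W\le4\,\mathbf E\int\min\{1,(\xi\cdot\kappa z)^2\}\,W\le28c\kappa .
$$
Proposition 10 with $\lambda=29c\kappa$ gives a density $q$ with $\|f-q\|_1\le100c\kappa$ and $\mathrm{SI}_K(q)=O(Rc)$. ∎

*The case of $\ell_p^d$.* Let $p\ge2$ and $\Sigma\in\mathcal S_K$. Convexity of the $\ell_{p/2}$ norm shows that $K$ contains the box $\prod_i[-\sqrt{\Sigma_{ii}},\sqrt{\Sigma_{ii}}]$. Grothendieck's inequality [Pis12] states that, for vectors $x_i$ in a Hilbert space,
$$
\sum_j\Big\|\sum_i\xi_{ji}x_i\Big\|\le K_G\max_{|v_i|\le\|x_i\|}\sum_j|\xi_j\cdot v|,
$$
where $K_G<2$. Choosing vectors with Gram matrix $\Sigma$ gives $G(K)\le K_G$, and hence $\Gamma_K(100)=O(1)$.

Now let $p<2$ and $r=d^{1/p-1/2}$. The body $K$ lies between the Euclidean balls of radii $1/r$ and $1$, so Theorem 1 gives $\Gamma_K(100)\le r\,\Gamma_d(100)=O(r)$. Taking $\xi_j=e_j$ and $\Sigma=I/d$ in (1) gives $G(K)\ge r$. In both ranges of $p$, the general lower bound of Section 7.4 therefore matches the upper bound.

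## 6 Efficiently testing shift-invariance

### 6.1 The algorithm

The tester estimates $\Lambda(f,t)$ and compares it with $ct$. We use the standard guarantee for projected stochastic gradient ascent (see [Bub15, Section 6.1]). For a concave function on a compact convex set of Euclidean diameter at most $2$, with unbiased gradient estimates of second moment at most $V^2$, the average of $n$ iterates has expected suboptimality $O(V/\sqrt n)$.

**Lemma 13.** *Given $t>0$ and $\epsilon,\zeta\in(0,1]$, one can use $O(d^4/(\zeta\epsilon)^2)$ draws and evaluations, and polynomial time, to compute a number $\widehat\Lambda$ which with probability at least $2/3$ satisfies*
$$
(1-\zeta)\Lambda(f,t)-\epsilon\le\widehat\Lambda\le\Lambda(f,t)+\epsilon .
$$

*Proof.* Let $J(\Sigma)=\mathrm{NS}_f(t^2\Sigma)$ and $\mathcal S'=(1-\zeta)\mathcal S+\zeta I/d\subseteq\mathcal S$. By Claim 7, $J$ is concave and nonnegative. Its maximum over $\mathcal S'$ therefore lies between $(1-\zeta)\Lambda(f,t)$ and $\Lambda(f,t)$.

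For $\Sigma\in\mathcal S'$, draw $x\sim f$ and an independent $Y$, and compute
$$
X=2\max\Big\{0,\ 1-\frac{f(x+t\Sigma^{1/2}Y)}{f(x)}\Big\}\in[0,2].
$$
Then $\mathbf E[X\mid Y]=D_f(t\Sigma^{1/2}Y)$, so $\mathbf EX=J(\Sigma)$. Differentiating the density of $N(0,\Sigma)$ with respect to $\Sigma$ shows that
$$
\tfrac12X\,\Sigma^{-1/2}(YY^T-I)\Sigma^{-1/2}
$$
is an unbiased estimate of $\nabla J(\Sigma)$. Since $\Sigma\succeq\zeta I/d$, its expected squared Frobenius norm is at most $V^2=(d/\zeta)^2d(d+1)$.

The set $\mathcal S'$ has diameter at most $2$, and projection onto it is computed from an eigendecomposition. By Markov's inequality, $O(V^2/\epsilon^2)$ steps give an $\epsilon/2$-optimal matrix with probability at least $5/6$. The average of $O(1/\epsilon^2)$ further copies of $X$ estimates its value to within $\epsilon/2$ with probability at least $5/6$. ∎

*Proof of Theorem 4, part 1.* Apply Lemma 13 with $t=8\epsilon/(\eta c)$ and $\zeta=\eta/5$, and accept if $\widehat\Lambda\le ct+3\epsilon$. Assume that the estimate is accurate.

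If $\operatorname{dist}(f,\mathcal C_{\mathrm{SI}}(c,d))\le\epsilon$, then $D_f(h)\le c|h|+2\epsilon$ for all $h$. So $\Lambda(f,t)\le ct+2\epsilon$, and the tester accepts.

Conversely, if the tester accepts, then
$$
\Lambda(f,t)\le\frac{ct+4\epsilon}{1-\zeta}=\frac{1+\eta/2}{1-\eta/5}\,ct<(1+\eta)ct .
$$
Proposition 10 gives a density $q$ with $\mathrm{SI}(q)\le(1+\eta)\sqrt{\pi/2}\,c$ and $\|f-q\|_1\le2\pi ct\le51\epsilon/\eta$. ∎

### 6.2 Hardness of improving the factor

**Theorem 14** ([BRS17, Theorem 1.3]). *Given $\xi_1,\dots,\xi_m\in\mathbb R^d$, it is NP-hard to approximate $\mathrm{OPT}=\max_{|v|\le1}\sum_j|\xi_j\cdot v|$ to within any constant factor smaller than $\sqrt{\pi/2}$.*

*Proof of Theorem 4, part 2.* Discard zero vectors, and rescale so that the numbers $p_j=|\xi_j|$ sum to one. Put $a_j=\xi_j/p_j$ and $c_0=\frac2\pi\mathrm{OPT}$. Averaging over $v\in\{e_1,\dots,e_d\}$ shows that $\mathrm{OPT}\ge1/d$, so $1/(2d)\le c_0\le1$.

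Let $\eta>0$ be a small constant. Put $\delta=\eta/(12d)$, $L=\sqrt d/\delta$ and $\epsilon=\eta^2/(4d)$. The uniform density $\rho$ on $[-L,L]^d$ satisfies $D_\rho(h)\le\|h\|_1/L\le\delta|h|$. Define the densities
$$
f_j(x)=\rho(x)\big(1+\sin(a_j\cdot x)\big),\qquad f(x)=\sum_jp_j\,f_j(x-4jLe_1).
$$
The components of $f$ are separated, so $D_f(h)=\sum_jp_jD_{f_j}(h)$ for $|h|\le1$. Moreover, $D_{f_j}(h)$ differs by at most $2\delta|h|$ from
$$
2\,|\sin(a_j\cdot h/2)|\int\rho(x)\,|\cos(a_j\cdot x+a_j\cdot h/2)|\,dx .
$$
Averaging over shifts of $\rho$ by $sa_j$, for $s\in[0,\pi]$, shows that this integral is within $\pi\delta$ of $2/\pi$. Hence, for $|h|\le1$,
$$
\Big|D_f(h)-\frac4\pi\sum_jp_j|\sin(a_j\cdot h/2)|\Big|\le6\delta|h|\le\eta c_0|h| .
$$

By subadditivity, $\mathrm{SI}(f)\le(1+\eta)c_0$. If $v$ attains $\mathrm{OPT}$, the same estimate gives $D_f(\eta v)\ge(1-2\eta)\eta c_0$. By Fact 5, every $q$ within $\epsilon$ of $f$ then has $\mathrm{SI}(q)\ge(1-3\eta)c_0$.

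A distinguisher must therefore accept when $c\ge(1+\eta)c_0$ and reject when $\Gamma c<(1-3\eta)c_0$. Run it for each power $c$ of $1+\eta$ in $[1/(4d),4]$. The least accepted value lies between $(1-3\eta)c_0/\Gamma$ and $(1+\eta)^2c_0$. For small $\eta$, this approximates $\mathrm{OPT}$ to within a factor smaller than $\sqrt{\pi/2}$. ∎

## 7 Passing from one scale to all scales costs a Grothendieck constant

We now prove part 2 of Theorem 1 and the lower bound of Theorem 3. Both examples are built on a torus, and one lemma transfers them to $\mathbb R^d$.

### 7.1 From the torus to densities

Let $\theta$ be uniform on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Given frequencies $a_1,\dots,a_m\in\mathbb R^d$, write $\Theta x=(a_1\cdot x,\dots,a_m\cdot x)$. For functions on the torus, $\partial_v$ denotes $\sum_j(a_j\cdot v)\,\partial/\partial\theta_j$.

**Lemma 15.** *Let $u:\mathbb T^m\to[0,2]$ be Lipschitz with mean one. Let $\kappa,\omega>0$ be such that*
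$$
\mathbf E|u(\theta+\Theta h)-u(\theta)|\le\omega\qquad\text{for all }h\in\kappa K .
$$
*Let $v\in K$ be a random vector, independent of $\theta$, that takes finitely many values. For each value, let $\psi_v:\mathbb T^m\to[-1,1]$ be smooth. Put $\alpha=\mathbf E[\psi_v\,\partial_vu]$ and $w=-\mathbf E_v[\partial_v\psi_v]$. Then*
$$
\Gamma_K(A)\ge\frac\kappa\omega\Big(\alpha-\sqrt{2A\omega\,\mathbf Ew^2}\Big).
$$

*Proof.* With $u$ and the $\psi_v$ held fixed, all the quantities involved depend continuously on the frequencies and on $\omega$. We may therefore assume that the $a_j$ are linearly independent over $\mathbb Q$, and that the hypothesis on $u$ holds with strict inequality. Then
$$
\int F(\Theta x)\gamma_L(x)\,dx\to\mathbf EF(\theta)\qquad\text{as }L\to\infty \tag{7}
$$
for every continuous $F$, as one checks on characters. The convergence is uniform over compact subsets of $C(\mathbb T^m)$.

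Let $f_L(x)=u(\Theta x)\gamma_L(x)/z_L$, where $z_L\to1$ is the normalizing constant. By Fact 5 and (7),
$$
D_{f_L}(h)\le\mathbf E|u(\theta+\Theta h)-u(\theta)|+o(1) \tag{8}
$$
uniformly over $h\in\kappa K$. So $\mathrm{SI}_K(f_L,\kappa)\le\omega/\kappa$ for large $L$. If $\Gamma>\Gamma_K(A)$, there is then a density $q$ with $\|f_L-q\|_1\le A\omega$ and $\mathrm{SI}_K(q)\le\Gamma\omega/\kappa$.

We truncate $q$ by setting $\tilde q=\min\{q,2\gamma_L/z_L\}$. Then $D_{\tilde q}\le D_q+2D_{\gamma_L}/z_L$. For each value of $v$, it follows that
$$
-\int\tilde q(x)\,(\partial_v\psi_v)(\Theta x)\,dx
=\lim_{s\downarrow0}\int\frac{\tilde q(x+sv)-\tilde q(x)}s\,\psi_v(\Theta x)\,dx
\le\frac{\Gamma\omega}\kappa+o(1).
$$
Averaging over $v$ gives $\int\tilde q(x)\,w(\Theta x)\,dx\le\Gamma\omega/\kappa+o(1)$.

On the other hand, $0\le f_L\le2\gamma_L/z_L$. So $|\tilde q-f_L|$ is at most $|q-f_L|$ and also at most $2\gamma_L/z_L$. By Cauchy–Schwarz and (7),
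$$
\int\tilde q(x)\,w(\Theta x)\,dx\ge\mathbf E[uw]-\sqrt{2A\omega\,\mathbf Ew^2}-o(1).
$$
Integration by parts on the torus gives $\mathbf E[uw]=\alpha$. Letting $L\to\infty$ completes the proof. ∎

### 7.2 The zigzag densities

Take $m=d$ and $a_j=\sqrt d\,e_j$. Let $T$ be the $2\pi$-periodic function with $T(s)=|s|-\pi/2$ on $[-\pi,\pi]$. Define
$$
F(\theta)=\frac1{\sqrt d}\sum_{j=1}^dT(\theta_j),\qquad u=1+\tanh F,\qquad\beta=\mathbf E\operatorname{sech}^2F .
$$
The variable $F$ is symmetric, so $u$ has mean one. Also $1\ge\beta\ge1-\mathbf EF^2=1-\pi^2/12>1/6$. We represent each $\theta_j$ by a point of $[-\pi,\pi]$.

We use the following form of the Berry–Esseen theorem [BRS17, Theorem 4.2]. For $\delta\in\mathbb R^d$ and independent uniform signs,
$$
\mathbf E\Big|\sum_j\pm\delta_j\Big|\le\sqrt{2/\pi}\,|\delta|+O(\|\delta\|_\infty). \tag{9}
$$

**Lemma 16.** *If $|h|\le\kappa\le1$, then $\mathbf E|u(\theta+\Theta h)-u(\theta)|\le\beta\sqrt{2/\pi}\,\kappa+O(\kappa^2+d^{-1/2})$.*

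*Proof.* Let $b=\sqrt d\,h/2$. By translation invariance, it suffices to compare $u(\theta+b)$ with $u(\theta-b)$. Write $F(\theta\pm b)=M\pm\Delta/2$. Then $\Delta=\sum_j\Delta_j$, where
$$
\Delta_j=\frac{T(\theta_j+b_j)-T(\theta_j-b_j)}{\sqrt d},\qquad|\Delta_j|\le\min\Big\{|h_j|,\frac\pi{\sqrt d}\Big\}.
$$
Since $T$ is even, $M$ is even in each coordinate and $\Delta_j$ is odd in $\theta_j$. Condition on $|\theta_1|,\dots,|\theta_d|$. This fixes $M$ and makes $\Delta$ a sum with independent uniform signs. So $\mathbf E\Delta^2\le\kappa^2$. By (9), the conditional expectation of $|\Delta|$ is at most $\sqrt{2/\pi}\,\kappa+O(d^{-1/2})$.

The function $\operatorname{sech}^2=\tanh'$ is $1$-Lipschitz, and therefore
$$
|\tanh(M+\Delta/2)-\tanh(M-\Delta/2)|\le|\Delta|\operatorname{sech}^2M+\Delta^2/4 .
$$
Since $M+\Delta/2$ has the law of $F$, we also have $\mathbf E\operatorname{sech}^2M\le\beta+\kappa/2$. Taking expectations in the last display proves the lemma. ∎

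**Lemma 17.** *Let $v$ be uniform on $\{e_1,\dots,e_d\}$, and let $0<\eta\le1$. There are functions $\psi_v$ as in Lemma 15 with $\alpha\ge\beta-2\eta$ and $\mathbf Ew^2\le3/\eta$.*

*Proof.* Choose a smooth $p:\mathbb T\to[-1,1]$ with $|p'|\le2/\eta$ that equals $T'$ at distance at least $\eta$ from $\{0,\pi\}$. The exceptional set has probability $2\eta/\pi$. Let $\psi_{e_j}(\theta)=p(\theta_j)$.

Since $\partial_{e_j}u=T'(\theta_j)\operatorname{sech}^2F$ and $|T'|=1$ almost everywhere, we have $\alpha\ge\beta-4\eta/\pi$. Next, $w=-d^{-1/2}\sum_jp'(\theta_j)$ is a sum of independent terms with mean zero. Hence $\mathbf Ew^2=\mathbf E[p'(\theta_1)^2]\le8/(\pi\eta)$. ∎

### 7.3 Proof of Theorem 1, part 2

Set $\eta=(A/\sqrt d)^{1/4}\le1$ and $\kappa=1/(\eta\sqrt d)$. Then $\kappa\le A\kappa=\eta^3$ and $d^{-1/2}=\eta\kappa$. By Lemma 16, we may take $\omega=\kappa\big(\beta\sqrt{2/\pi}+O(\eta)\big)$ in Lemma 15. With the test functions of Lemma 17, we have $A\omega\,\mathbf Ew^2=O(\eta^2)$. Therefore
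$$
\Gamma_d(A)\ge\frac{\beta-O(\eta)}{\beta\sqrt{2/\pi}+O(\eta)}\ge\sqrt{\frac\pi2}-O(\eta),
$$
where the last step uses $\beta>1/6$. ∎

### 7.4 The lower bound for a general norm

*Choosing the frequencies.* By the definition of $G(K)$, there are nonzero vectors $\xi_1,\dots,\xi_m$ with
$$
\max_{y\in K}\sum_j|\xi_j\cdot y|=1,\qquad H:=\max_{\Sigma\in\mathcal S_K}\sum_j|\xi_j|_\Sigma\ge G(K)/2 .
$$
Let $\Sigma=\mathbf E[vv^T]$ attain $H$, where $v\in K$ takes finitely many values. Every $|\xi_j|_\Sigma$ is positive. Otherwise, moving a fraction $\zeta$ of the way toward a positive definite member of $\mathcal S_K$ would gain order $\sqrt\zeta$ and lose only order $\zeta$.

For $y\in K$, the derivative of the objective in the direction $yy^T-\Sigma$ is nonpositive. This says that $\sum_j(\xi_j\cdot y)^2/|\xi_j|_\Sigma\le H$. Put $p_j=|\xi_j|_\Sigma/H$ and $a_j=\xi_j/|\xi_j|_\Sigma$. Then, for all $y\in K$,
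$$
\sum_jp_j=1,\qquad\mathbf E_v(a_j\cdot v)^2=1,\qquad\sum_jp_j|a_j\cdot y|\le\frac1H,\qquad\sum_jp_j(a_j\cdot y)^2\le1. \tag{10}
$$

*Shifts at one scale.* Let $F=\sum_j\sqrt{p_j}\cos\theta_j$ and $u=1+\tanh F$. Again $u$ has mean one. For $h\in\kappa K$,
$$
\mathbf E|F(\theta+\Theta h)-F(\theta)|^2=\sum_jp_j\big(1-\cos(a_j\cdot h)\big)\le\sum_jp_j|a_j\cdot h|\le\frac\kappa H .
$$
So for any $\omega>0$, the hypothesis of Lemma 15 holds with $\kappa=H\omega^2$.

*The test functions.* Let $R_v=\partial_vF=-\sum_j\sqrt{p_j}\,(a_j\cdot v)\sin\theta_j$ and $\psi_v=\tanh R_v$. Then
$$
w=\sum_j\sqrt{p_j}\,\cos\theta_j\ \mathbf E_v\big[(a_j\cdot v)^2\operatorname{sech}^2R_v\big].
$$
The inner expectations lie in $[0,1]$ and depend only on the sines. Given the sines, the cosines have independent uniform signs. Hence $\mathbf Ew^2\le\sum_jp_j\,\mathbf E\cos^2\theta_j=1/2$.

By (10), $\mathbf ER_v^2=1/2$ and $\mathbf ER_v^4\le3/4$, with expectations over both $v$ and $\theta$. The Paley–Zygmund inequality gives $\Pr[|R_v|\ge1/2]\ge1/12$, and Chebyshev's inequality gives $\Pr[|F|>4]\le1/32$. The integrand in
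$$
\alpha=\mathbf E\big[R_v\tanh(R_v)\operatorname{sech}^2F\big]
$$
is nonnegative, so $\alpha\ge\alpha_0$ for an absolute constant $\alpha_0>0$.

Taking $\omega=\alpha_0^2/(4A)$ in Lemma 15, we conclude that
$$
\Gamma_K(A)\ge H\omega\big(\alpha_0-\sqrt{A\omega}\big)\ge\frac{\alpha_0^3\,G(K)}{16A}.
$$
This completes the proof of Theorem 3. ∎

### 7.5 A fixed smoothing distribution loses $\sqrt d$

**Proposition 18.** *Let $k$ be a probability measure on $\mathbb R^d$. Suppose that every density $f$ satisfies $\|f*k-f\|_1\le A\,\mathrm{SI}(f,1)$ and $\mathrm{SI}(f*k)\le\Gamma\,\mathrm{SI}(f,1)$. Then $A\Gamma=\Omega(\sqrt d)$.*

*Proof.* Every density $q$ satisfies $|\hat q(\xi)|\,|e^{i\xi\cdot h}-1|\le D_q(h)$, and hence $|\hat q(\xi)|\le\mathrm{SI}(q)/|\xi|$. Since $\mathrm{SI}(f,1)\le2$, letting $f$ tend to a point mass gives $|\hat k(\xi)|\le2\Gamma/|\xi|$.

Take $a_j=4\Gamma e_j$ for $1\le j\le d$, so that $|\hat k(a_j)|\le1/2$. Let $F=d^{-1/2}\sum_j\cos\theta_j$ and $u=1+\tanh F$, and form $f_L$ as in Lemma 15. For $|h|\le1$,
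$$
\mathbf E|F(\theta+\Theta h)-F(\theta)|^2=\frac1d\sum_j\big(1-\cos(4\Gamma h_j)\big)\le\frac{8\Gamma^2}d .
$$
So (8) gives $\mathrm{SI}(f_L,1)\le3\Gamma/\sqrt d$ for large $L$.

Let $\bar u(\theta)=\int u(\theta-\Theta y)\,dk(y)$. By (7) and the fact that $\int D_{\gamma_L}\,dk\to0$, we have $\|f_L*k-f_L\|_1\to\mathbf E|u-\bar u|$. Since $u$ is even in each coordinate and symmetric in the coordinates,
$$
\mathbf E[(u-\bar u)F]=\mathbf E[F\tanh F]\cdot\frac1d\sum_j\big(1-\operatorname{Re}\hat k(a_j)\big)\ge\tfrac12\,\mathbf E[F\tanh F]=\Omega(1),
$$
where the last step is the Paley–Zygmund inequality. As $|u-\bar u|\le2$ and $\mathbf EF^2=1/2$, Cauchy–Schwarz gives $\mathbf E|u-\bar u|=\Omega(1)$. Hence $3A\Gamma/\sqrt d=\Omega(1)$. ∎
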